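# What Is a Private Ranking Worth? Locally Private Reward Estimation from K-wise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a ranking of $K$ responses says about as much about a reward model as $K$ pairwise comparisons. Chowdhury, Zhou and Natarajan make $K$-wise feedback locally private by randomizing the top choice, and their error bound grows with $K$. We ask how many comparisons a Plackett–Luce ranking is worth when the whole ranking must be $\epsilon$-locally private. Writing the minimax squared error as $d/(nW)$, we determine $W$ up to constants for all $\epsilon$ and $K$ on balanced item designs, for large $n$. Our upper bounds hold for arbitrary features.

The answer depends on interaction. For $\epsilon\le K$, non-interactive protocols have $W\asymp\min\{\epsilon^2,\epsilon\}$, and interactive protocols have $W\asymp\min\{\epsilon^2,\epsilon\log(eK/\epsilon)\}$. Two rounds suffice: the second asks which response was ranked unexpectedly *low*. As $\epsilon\to0$ we also find the exact constant. A private ranking of any length carries at most $4/\pi$ times the Fisher information of one private, evenly matched comparison, and this is sharp.

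## 1 Introduction

Reward models are often trained on rankings. A labeler who has read several responses to a prompt can order them with little extra effort. Under the Plackett–Luce (PL) model, a ranking of $K$ responses reduces the squared error by a factor of order $K$ relative to one pair [HOX14].

**Local label privacy:** Chowdhury, Zhou and Natarajan [CZN23] study reward estimation when prompts and responses are public and each labeler randomizes her feedback before sending it. For pairs and $\epsilon\le1$, they show that the squared error is of order $d/(n\epsilon^2)$. For lists, they depart from the usual PL model, as a footnote points out. They keep only the favourite response and apply $K$-ary randomized response (K-RR). Their squared error bound is then proportional to $\big(\frac{e^\epsilon+K-1}{e^\epsilon-1}\big)^2$, so longer lists make it worse.

**The question:** A labeler who holds the full ranking can privately answer any question about it. Which question should she be asked, and how much is the answer worth? We say that a protocol has *worth* $W$ if its squared error is of order $d/(nW)$. One non-private comparison has worth 1. With $\bar\epsilon=\min\{\epsilon,K\}$, define
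$$
W_1=\bar\epsilon\,\min\{\bar\epsilon,1\},\qquad W_2=\bar\epsilon\,\min\{\bar\epsilon,\,1+\log(K/\bar\epsilon)\}.
$$

| Dependence of the worth on $\epsilon,K$ | $\epsilon\le1$ | $1\le\epsilon\le\log K$ | $\log K\le\epsilon\le K$ |
|---|---|---|---|
| K-RR guarantee of [CZN23] | $\epsilon^2/K^2$ | $e^{2\epsilon}/K^2$ | $1$ |
| One randomized pair | $\epsilon^2$ | $1$ | $1$ |
| Best non-interactive protocol, $W_1$ | $\epsilon^2$ | $\epsilon$ | $\epsilon$ |
| Best interactive protocol, $W_2$ | $\epsilon^2$ | $\epsilon^2$ | $\epsilon\log(eK/\epsilon)$ |

**Our contributions:**

**(1)** The non-interactive worth is $W_1$ (Theorems 3.1 and 4.1). Splitting the budget over disjoint pairs is optimal.

**(2)** The interactive worth is $W_2$ (Theorems 3.1, 3.2 and 4.3). It is attained in two rounds by a new randomizer that looks at the bottom of the ranking.

**(3)** Interaction therefore improves the minimax rate by a factor as large as $\log K$. This happens in a smooth parametric model with bounded rewards, squared loss and no sparsity.

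**(4)** In the high-privacy limit, the largest possible gain in Fisher information over one pair is exactly $4/\pi$ (Theorem 5.1).

**Related work.** Non-private estimation from rankings is studied in [HOX14, SBB+16, ZJJ23]. Breaking a ranking into independent pairs appears in [HOX14]. Private rank aggregation is studied in [AGKM22, XSC24]. The listwise mechanisms of [XSC23, CYQC26] protect the position of one item, whereas we protect the entire ranking. Chua et al. [CGK+26] show that $K$ label values cost a factor $\sqrt K$ in worst-case convex optimization under local label privacy. That worst case does not describe PL rankings, which take $K!$ values and, as we show, cost no more than a pair.

The closest technical work is by Barnes, Chen and Özgür [BCÖ20]. They bound private Fisher information by $O(\min\{\epsilon,\epsilon^2\})$ for sub-Gaussian scores and by $O(\epsilon^2)$ for sub-exponential scores, and then apply the van Trees inequality. We follow that route, and the $\epsilon^2$ part of Lemma 3.3 is their bound. See also [DR19] for rates of the form $W_1$. The PL score is sub-exponential, but not sub-Gaussian uniformly in $K$. We determine how far its heavy tail can be exploited, and we prove that exploiting it requires interaction.

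Interaction is known to help for quadratic functionals [BRS23] and for sparse parameters [ACST22]. Refining a private pilot estimate is a standard device [DR18, Ste24].

## 2 Preliminaries

Labeler $i\in[n]$ sees $K\ge2$ responses, whose public features are the rows of $\Phi_i\in\mathbb R^{K\times d}$. Their rewards are $r=\Phi_i\theta^*$. Independently of the other labelers, she draws a ranking $\tau$ with probability
$$
P_r(\tau)=\prod_{k=1}^{K-1}\frac{e^{r_{\tau(k)}}}{\sum_{l\ge k}e^{r_{\tau(l)}}}.
$$
Equivalently, $\tau$ lists the times $T_j=e^{-r_j}E_j$ in increasing order, where the $E_j$ are independent standard exponentials. In particular, the rankings induced on disjoint sets are independent PL rankings.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$ and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$.

**Assumption 2.1 (Boundedness).** For a known $b>0$, the parameter $\theta^*$ lies in $\Theta=\{\theta:\operatorname{osc}(\Phi_i\theta)\le b\text{ for all }i\}$.

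The boundedness assumption of [CZN23] implies this with $b=2LB$. Throughout, $c,C>0$ denote constants that depend only on $b$.

Let $\Sigma_i=\frac2{K-1}\Phi_i^\top\Pi\Phi_i$. This is the average of $xx^\top$ over the differences $x$ of two distinct rows of $\Phi_i$. Put $\Sigma_{\mathcal D}=\frac1n\sum_i\Sigma_i$. The risk of a protocol is
$$
\mathrm{Risk}=\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2_{\Sigma_{\mathcal D}}.
$$
For $K=2$ this is the semi-norm of [CZN23]. Let $\Lambda=\max_x x^\top\Sigma_{\mathcal D}^{+}x$, where $x$ ranges over the row differences of all the $\Phi_i$. Averaging shows that $\Lambda\ge\operatorname{rank}\Sigma_{\mathcal D}$.

**Definition 2.2 (Local label DP for rankings).** A randomizer $Q$ is *$\epsilon$-private* if $Q(S\mid\tau)\le e^\epsilon Q(S\mid\tau')$ for all events $S$ and all rankings $\tau,\tau'$. In a protocol, labeler $i$ sends one message $Z_i$ through an $\epsilon$-private $Q_i$, which may depend on the features and on a public seed. An *interactive* protocol may also choose $Q_i$ using $Z_1,\dots,Z_{i-1}$. A *non-interactive* protocol may not.

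Let $p_r$ be the density of the output $Z$ of $Q$. Its score and Fisher information are
$$
s(Z)=\nabla_r\log p_r(Z)=\mathbb E_r[\mathbf 1-E\mid Z],\qquad J_Q(r)=\mathbb E_r[s(Z)s(Z)^\top].\tag{1}
$$
Shifting all rewards leaves $P_r$ unchanged, so $s(Z)\perp\mathbf 1$. Also $J_Q(r)_{jj}\le1$.

Sections 3 and 4 give the lower and upper bounds, and Section 5 gives the high-privacy constant. Complete proofs are in the appendices.

## 3 Lower Bounds on Estimation Error

In an *item design*, the rows of each $\Phi_i$ are distinct standard basis vectors. Thus each labeler ranks $K$ out of $d$ items, as in [HOX14, SBB+16]. The design is *balanced* if every item occurs in at least $nK/(2d)$ lists, which is half the average.

**Theorem 3.1 (Item designs).** On every balanced item design and for every $\epsilon>0$,
$$
\mathrm{Risk}\ge c\min\Big\{1,\frac d{nW_1}\Big\}\ \text{ for non-interactive protocols},\qquad
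\mathrm{Risk}\ge c\min\Big\{1,\frac d{nW_2}\Big\}\ \text{ for interactive protocols}.
$$

The interactive bound extends to general features. When $\Sigma_{\mathcal D}$ is invertible, define the *redundancy* of the lists by
$$
R=\frac1{nd}\sum_i\|\Pi\Phi_i\Sigma_{\mathcal D}^{-1/2}\|_{\rm op}^2.
$$

**Theorem 3.2 (General features).** Every interactive protocol has $\mathrm{Risk}\ge cd/(RnW_2+d\Lambda)$.

For independent Gaussian features and large $n$, we have $R=O(1+K/d)$. So the bound is of order $d/(nW_2)$ whenever the lists are no longer than the feature dimension.

**Proof summary.** Both theorems combine the van Trees inequality with bounds on a single message. Write $I_r$ for mutual information when the rewards are $r$.

**Lemma 3.3.** For every $\epsilon$-private $Q$ and every $r\in\mathbb R^K$,
$$
\sum_jI_r(T_j;Z)\le2\min\{\epsilon,\epsilon^2\}\qquad\text{and}\qquad \operatorname{tr}J_Q(r)\le CW_2.
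$$

**Lemma 3.4.** Let $r'$ be obtained from $r$ by lowering $r_j$ by some $a\in[b/2,b]$. Then every randomizer $Q$ satisfies $J_Q(r)_{jj}\le C\,I_{r'}(T_j;Z)$.

Lemma 3.4 explains the separation. A randomizer that is informative about response $j$ at one reward level must spend a comparable amount of its budget on $j$ at a lower level. A non-interactive protocol uses the same randomizer at both levels. An interactive one can first learn which level is the true one. See Appendix A.

## 4 Upper Bounds on Estimation Error

The results of this section hold for arbitrary features. They are proved in Appendix B.

### 4.1 One Round: Disjoint Pairs

Let $m=\max\{1,\lfloor\bar\epsilon/2\rfloor\}$ and $\kappa=\tanh(\epsilon/2m)$. Labeler $i$ draws $m$ disjoint ordered pairs uniformly at random, with feature differences $x_{i1},\dots,x_{im}$. She reads the outcomes $y_{il}\in\{\pm1\}$ off her ranking and applies binary randomized response with budget $\epsilon/m$ to each. She sends the pairs and the randomized outcomes $\tilde y_{il}$. This is $\epsilon$-private by composition.

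Let $U_i=\frac1{m\kappa}\sum_l\tilde y_{il}x_{il}$. Let $A_i(\theta)$ be the average of $2\log\cosh(x^\top\theta/2)$ over all pairs in list $i$. The estimator is
$$
\hat\theta_1\in\arg\min_{\theta\in\Theta}\ \frac1n\sum_i\big(A_i(\theta)-\langle U_i,\theta\rangle\big).\tag{2}
$$
For $K=2$, this is the de-biased estimator of [CZN23].

**Theorem 4.1.** For every $n$, this non-interactive protocol has $\mathrm{Risk}\le C\min\{1,d/(nW_1)\}$.

### 4.2 A Randomizer Tailored to the Bottom of the Ranking

Compare a response of reward $t$ with $g$ responses of reward 0. The probability that it comes *first* is $e^t/(g+e^t)$, whose logarithmic derivative is below 1. The probability that it comes *last* is
$$
\prod_{k=1}^g\frac k{k+e^t},\tag{3}
$$
whose logarithmic derivative is of order $-\log g$.

Both events have polynomially small probability in $g$, so reporting which of many such events occurred costs a budget of order $\log g$. A first place returns information of order 1, while a last place returns order $\log^2g$.

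The following randomizer takes a guess $\tilde r$ of the rewards, with $\operatorname{osc}(\tilde r)\le b$, and an integer $g\ge2$. Let $N=\lceil(eg)^{e^b}\rceil$ and suppose $K\ge4Ng$.

**Algorithm 1 (Report an unexpected loser).**

1. Sort the responses by $\tilde r$ and form $\lfloor K/(Ng)\rfloor$ disjoint consecutive windows of size $Ng$. Let $V_1,V_2$ be the two windows on which $\tilde r$ has the smallest range.
2. Choose $V\in\{V_1,V_2\}$ by a fair coin, and cut it into groups $G_1,\dots,G_N$ of size $g$. Draw distinct responses $j_1,\dots,j_N$ uniformly from outside $V$.
3. Let $\lambda_l(r)$ be the probability under $P_r$ that $j_l$ is ranked below all of $G_l$. For each $l$ for which this event occurs in $\tau$, flag $l$ independently with probability $1/(N\lambda_l(\tilde r))$.
4. Set $Y=0$ if nothing is flagged, $Y=l$ if only $l$ is flagged, and $Y=N+1$ otherwise.
5. Send the choices made in Step 2, together with $Y$ passed through $(N+2)$-ary randomized response with budget $\epsilon$.

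By (3) and monotonicity, $\lambda_l(\tilde r)\ge\exp(-e^b\sum_{k\le g}1/k)\ge1/N$, so Step 3 is well defined. Step 2 does not look at $\tau$, so the randomizer is $\epsilon$-private whether or not the guess is good.

For small budgets or short lists we use a random pair instead. For large budgets we run independent copies on disjoint blocks of responses. This gives the following.

**Proposition 4.2.** For all $\epsilon>0$, $K\ge2$ and $\tilde r$ with $\operatorname{osc}(\tilde r)\le b$, there is an $\epsilon$-private randomizer $Q_{\tilde r}$ with
$$
J_{Q_{\tilde r}}(\tilde r)\succeq c\,\frac{W_2}K\,\Pi.
$$

Hence the trace bound of Lemma 3.3 is tight at every bounded reward vector.

### 4.3 Two Rounds

If $\epsilon\le1$, then $W_2=W_1$ and we use (2). Otherwise, split the labelers into sets $\mathcal I_1,\mathcal I_2$ such that $\frac1n\sum_{i\in\mathcal I_k}\Sigma_i\succeq\Sigma_{\mathcal D}/4$ for $k=1,2$.

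Run (2) on $\mathcal I_1$ to obtain a pilot $\tilde\theta$. Each labeler $i\in\mathcal I_2$ then uses $Q_{\tilde r_i}$ with $\tilde r_i=\Phi_i\tilde\theta$. Let $s_i$ and $J_i$ be the score and Fisher information of her message, evaluated at $\tilde r_i$. Output
$$
\hat\theta_2=\operatorname{proj}_\Theta\Big(\tilde\theta+H^{+}\sum_{i\in\mathcal I_2}\Phi_i^\top s_i\Big),\qquad H=\sum_{i\in\mathcal I_2}\Phi_i^\top J_i\Phi_i,
$$
where the projection is in $\|\cdot\|_{\Sigma_{\mathcal D}}$.

**Theorem 4.3.** If $n\ge K^5\Lambda^4$, then the required split exists and this protocol has $\mathrm{Risk}\le Cd/(nW_2)$.

**Comparison with Lower Bound.** On every balanced item design with $n\ge\max\{K^5\Lambda^4,d/W_1\}$, the minimax risk is of order $d/(nW_1)$ without interaction and $d/(nW_2)$ with it. The ratio is of order $\log K$ throughout $\log K\le\epsilon\le\sqrt K$. Rounds beyond the second improve only the constant. By Theorem 3.2, the two-round protocol is also optimal for large $n$ on every design of bounded redundancy.

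**Remark 4.4 (Top-choice feedback).** Suppose $Q$ depends only on the favourite response, whose law is $(q_j)$. Then $s_j(z)=q_j\big(Q(z\mid j)/p_r(z)-1\big)$, so $\operatorname{tr}J_Q\le\min\{1,e^b(e^\epsilon-1)^2/K\}$. The proof of Theorem 3.1 applies with this quantity in place of $W_2$. For $\epsilon\le1$, every top-choice protocol therefore loses a factor of order at least $K$ on balanced item designs.

## 5 High Privacy: The Exact Constant

For $\epsilon\le1$, a ranking and a single pair have the same worth up to a constant. We now identify this constant in terms of Fisher information. Randomized response on one pair with equal rewards has $\operatorname{tr}J_Q=\frac12\tanh^2(\epsilon/2)\sim\epsilon^2/8$.

**Theorem 5.1.** For every $K$, every $r\in\mathbb R^K$ and every $\epsilon$-private $Q$,
$$
\operatorname{tr}J_Q(r)\le\frac{(e^\epsilon-1)^2}{2\pi}.
$$
Conversely, there are $\epsilon$-private randomizers with $\operatorname{tr}J_Q(0)\ge(2/\pi-o(1))\tanh^2(\epsilon/2)$ as $K\to\infty$, uniformly in $\epsilon$.

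As $\epsilon\to0$, the best gain over a pair is thus $(1/2\pi)/(1/8)=4/\pi\approx1.27$. To approach it, split the list into two halves and ask which half did better according to the log-rank statistic. The upper bound rests on the following inequality. Both results are proved in Appendix C.

**Lemma 5.2.** If $\sum_jv_j=0$ and $\|v\|=1$, then $\mathbb E\big|\sum_jv_jE_j\big|\le\sqrt{2/\pi}$.

## 6 Concluding Remarks

Under strong local privacy, a long list of non-redundant responses adds little to a single pair. With a larger budget, the best use of a ranking is to report what the current reward model has overrated.

Several questions remain open. We have not optimized the dependence on $b$ or the sample size in Theorem 4.3, and our analysis shows a gain from Algorithm 1 only for large $K$. The non-interactive lower bound lets item rewards range over a cube. It need not hold on a small Euclidean ball, whose centre is already a good pilot. Finally, our interactive bounds differ by the factor $R$, which matters when $K\gg d$.

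## A Additional Details on Section 3

### A.1 Proof of Lemma 3.3

By privacy, the law of $T$ given $Z=z$ has a density $f\in[e^{-\epsilon},e^\epsilon]$ with respect to the law of $T$. Its KL divergence from that law is at most $\epsilon$. It is also at most $\mathbb E[(f-1)\log f]\le\epsilon(e^\epsilon-1)$. Hence it is at most $2\min\{\epsilon,\epsilon^2\}$. Since the $T_j$ are independent, $\sum_jI_r(T_j;Z)\le I_r(T;Z)$, which gives the first claim.

Suppose a centred variable $X$ satisfies $\log\mathbb Ee^{uX}\le Cu^2$ for $|u|\le1/2$. If a law $\nu$ has KL divergence $D$ from the original law, the Donsker–Varadhan inequality gives
$$
|\mathbb E_\nu X|\le\inf_{0<u\le1/2}(Cu+D/u)\le C(\sqrt D+D).\tag{4}
$$
Apply this to $X=\langle v,\mathbf 1-E\rangle$ for unit vectors $v$. By (1), $\|s(z)\|\le C\epsilon$, so $\operatorname{tr}J_Q\le C\epsilon^2$.

Next, for $t\ge1$, write $E_j=\min\{E_j,t\}+(E_j-t)_+$. Let $X$ be the first term minus its mean. Since $|X|\le E_j+1$, (4) applies with a constant independent of $t$. Also $|X|\le t$. Let $D_z$ be the KL divergence of the law of $T_j$ given $Z=z$ from its marginal. Then
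$$
\mathbb E[X\mid Z=z]^2\le\min\{t,C(\sqrt{D_z}+D_z)\}^2\le CtD_z.
$$
Since $\mathbb E(E_j-t)_+^2=2e^{-t}$, we obtain $J_Q(r)_{jj}\le Ct\,I_r(T_j;Z)+4e^{-t}$. Summing over $j$ gives
$$
\operatorname{tr}J_Q\le Ct\epsilon+4Ke^{-t}.
$$
For $\epsilon\le K$, take $t=1+\log(K/\epsilon)$. For $\epsilon>K$, use $\operatorname{tr}J_Q\le K=W_2$. ∎

### A.2 Proof of Lemma 3.4

The use of a dominating input law is in the spirit of [BGM+16]. Let $f_z(t)$ be the density of $Z$ at $z$ given $T_j=t$. It is the same function under $r$ and $r'$. With $E_j=e^{r_j}T_j$,
$$
J_Q(r)_{jj}=\int\frac{(\mathbb E_r[f_z(T_j)(1-E_j)])^2}{\mathbb E_rf_z(T_j)}\,dz,\qquad I_{r'}(T_j;Z)=\int\operatorname{Ent}_{r'}(f_z)\,dz,
$$
where $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We compare the integrands.

Fix $z$, and put $h=\sqrt{f_z(T_j)}$, $\mu=\mathbb E_rh$ and $\mu'=\mathbb E_{r'}h$. Since $1-E_j$ is centred under $r$, Cauchy–Schwarz gives
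$$
(\mathbb E_r[h^2(1-E_j)])^2=(\mathbb E_r[(h+\mu)(h-\mu)(1-E_j)])^2\le4\,\mathbb E_rh^2\cdot\mathbb E_r[(h-\mu)^2(1-E_j)^2].
$$
Because $(\mu-\mu')^2\le\mathbb E_r(h-\mu')^2$, the last expectation is at most
$$
2\,\mathbb E_r\big[(h-\mu')^2\big(1+(1-E_j)^2\big)\big].
$$
The likelihood ratio of $T_j$ under $r$ against $r'$ is $e^a\exp(-(1-e^{-a})E_j)$. Its product with $1+(1-E_j)^2$ is at most $C$. So the first integrand is at most $C\operatorname{Var}_{r'}(h)$.

Finally, $\operatorname{Var}(\sqrt f)\le\operatorname{Ent}(f)$. Indeed, when $\mathbb Ef=1$, Jensen's inequality gives $\operatorname{Ent}(f)\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$. ∎

### A.3 Proof of Theorem 3.1

We use the van Trees inequality [GL95] in the following form. Let a scalar parameter $t$ have the cosine-squared prior on an interval of half-width $w$, and let the data have Fisher information $F(t)$. Then any estimator of an affine function $\psi(t)$ satisfies
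$$
\mathbb E(\hat\psi-\psi(t))^2\ge\frac{(\psi')^2}{\mathbb EF(t)+\pi^2/w^2}.\tag{5}
$$
The regularity conditions hold because the law of a transcript is a finite mixture of fixed laws with smooth positive weights. By the chain rule, the Fisher information of the transcript is
$$
F(\theta)=\sum_i\Phi_i^\top\,\mathbb E_\theta[J_{Q_i}(\Phi_i\theta)]\,\Phi_i.\tag{6}
$$

**Step 1: Reduction to Fisher information.** Draw the $\theta_j$ independently. With probability $1/2$ set $\theta_j=-b/2$. Otherwise draw $\theta_j$ from the cosine-squared prior on $[0,b/2]$. This prior is supported in $\Theta$. Put $F_j=\mathbb E[F(\theta)_{jj}\mid\theta_j\ge0]$.

The matrix $\Sigma_{\mathcal D}$ is a graph Laplacian. If item $j$ occurs in $n_j$ lists, its diagonal entry is $D_j=2n_j/(nK)\ge1/d$. A Laplacian is at most twice its diagonal, so for every $u$,
$$
\|u\|_{\Sigma_{\mathcal D}}^2\ge\frac12\sum_j\frac{(\Sigma_{\mathcal D}u)_j^2}{D_j}.
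$$
Condition on $\theta_j\ge0$ and on the other coordinates, and apply (5) to $\psi=(\Sigma_{\mathcal D}\theta)_j$, for which $\psi'=D_j$. Jensen's inequality and Cauchy–Schwarz give
$$
\mathrm{Risk}\ge\frac14\sum_j\frac{D_j}{F_j+C}\ge\frac d{4(\sum_jF_j+Cd)}.\tag{7}
$$

**Step 2: Interactive protocols.** By (6) and Lemma 3.3, $\sum_jF_j\le2\,\mathbb E\operatorname{tr}F(\theta)\le CnW_2$.

**Step 3: Non-interactive protocols.** Condition on the public seed, so that the $Q_i$ are fixed. Let $T_{ij}$ be the time of item $j$ in list $i$. Apply Lemma 3.4, lowering $\theta_j\in[0,b/2]$ to $-b/2$. Since the prior is a product,
$$
F_j\le C\sum_{i:\,j\in\text{list }i}\mathbb E\big[I_\theta(T_{ij};Z_i)\mid\theta_j=-b/2\big]\le2C\sum_{i:\,j\in\text{list }i}\mathbb E\,I_\theta(T_{ij};Z_i).
$$
The last expectation is under the same prior for every $j$. Summing over $j$ and using the first claim of Lemma 3.3 gives $\sum_jF_j\le Cn\min\{\epsilon,\epsilon^2\}$. Also $\sum_jF_j\le nK$. Hence $\sum_jF_j\le CnW_1$.

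Substituting the two bounds into (7) proves the theorem. ∎

### A.4 Proof of Theorem 3.2

Write $\theta=\Sigma_{\mathcal D}^{-1/2}\beta$. Give the $\beta_j$ independent, centred cosine-squared priors of half-width $b/\sqrt{d\Lambda}$. Every row difference $x$ satisfies $|x^\top\theta|\le\sqrt\Lambda\|\beta\|\le b$, so $\theta\in\Theta$.

Since $J_Q=\Pi J_Q\Pi$, equation (6) and Lemma 3.3 show that the Fisher information for $\beta$ has trace at most $CRndW_2$. Applying (5) to each coordinate and summing as before gives
$$
\mathrm{Risk}\ge\frac{d^2}{CRndW_2+\pi^2d^2\Lambda/b^2}.\qquad∎
$$

## B Additional Details on Section 4

The kernel of $\Sigma_{\mathcal D}$ affects neither the data nor the loss. We remove it, which can only decrease $d$, and assume that $\Sigma_{\mathcal D}$ is invertible. Any estimate in $\Theta$ has loss at most $4b^2$.

For a ranking of $k$ responses, $\log P_r(\tau)$ is a sum of $k-1$ log-softmax terms. Hence
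$$
|\partial_v\log P_r(\tau)|\le(k-1)\operatorname{osc}(v),\qquad|\partial_u\partial_v\log P_r(\tau)|\le(k-1)\operatorname{osc}(u)\operatorname{osc}(v).\tag{8}
$$
For a nonempty set $\mathcal A$ of rankings, the Hessian of $\log P_r(\mathcal A)$ is the conditional mean of the Hessian of $\log P_r(\tau)$ plus the conditional covariance of its gradient. Therefore
$$
|\partial_u\partial_v\log P_r(\mathcal A)|\le2(k-1)^2\operatorname{osc}(u)\operatorname{osc}(v).\tag{9}
$$

### B.1 Proof of Theorem 4.1

Given the pairs, the $\tilde y_{il}$ are independent with means $\kappa\tanh(x_{il}^\top\theta^*/2)$. Thus $\mathbb EU_i=\nabla A_i(\theta^*)$. On $\Theta$ we have $\nabla^2A_i\succeq c\Sigma_i$, so strong convexity gives
$$
\|\hat\theta_1-\theta^*\|_{\Sigma_{\mathcal D}}\le C\Big\|\frac1n\sum_i(U_i-\mathbb EU_i)\Big\|_{\Sigma_{\mathcal D}^{-1}}.\tag{10}
$$

Fix $v$. The variance of $\langle U_i,v\rangle$ given the pairs has expectation at most $v^\top\Sigma_iv/(m\kappa^2)$. The conditional mean is $\frac1m\sum_lf(\mathsf e_l)$, where $\mathsf e_l$ is the $l$-th unordered pair and $f(\mathsf e)=\tanh(x_{\mathsf e}^\top\theta^*/2)\langle x_{\mathsf e},v\rangle$. Let $\bar f=f-\mathbb Ef$. The identity $1\{\mathsf e\cap \mathsf e'=\emptyset\}=1-|\mathsf e\cap \mathsf e'|+1\{\mathsf e=\mathsf e'\}$ gives
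$$
\sum_{\mathsf e\cap \mathsf e'=\emptyset}\bar f(\mathsf e)\bar f(\mathsf e')=-\sum_j\Big(\sum_{\mathsf e\ni j}\bar f(\mathsf e)\Big)^2+\sum_{\mathsf e}\bar f(\mathsf e)^2\le\sum_{\mathsf e}\bar f(\mathsf e)^2.
$$
So if $m\ge2$, two distinct summands have covariance at most $\operatorname{Var}(f)/\binom{K-2}2\le\operatorname{Var}(f)/(m-1)$. The conditional mean therefore has variance at most $2v^\top\Sigma_iv/m$.

Altogether, $\operatorname{Cov}(U_i)\preceq3\Sigma_i/(m\kappa^2)$, and (10) gives $\mathrm{Risk}\le Cd/(nm\kappa^2)$. If $\epsilon\le1$, then $m=1$ and $\kappa\ge c\epsilon$. If $\epsilon>1$, then $m\ge\bar\epsilon/4$ and $\kappa\ge\tanh(1/2)$. In both cases $m\kappa^2\ge cW_1$. ∎

### B.2 Proof of Proposition 4.2

We first analyse Algorithm 1 under the conditions
$$
e^\epsilon\ge N+2,\qquad K\ge C_1N^2g^6,\tag{11}
$$
where $C_1\ge4$ is a large enough constant depending on $b$. The randomizer is held fixed. All derivatives are taken in the true reward vector $r$, at $r=\tilde r$.

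**Step 1: The message retains the slopes.** Condition on the choices in Step 2 of the algorithm. The sets $G_l\cup\{j_l\}$ are disjoint, so the flags are independent. Flag $l$ has probability $q_l(r)=\lambda_l(r)/(N\lambda_l(\tilde r))$, which equals $1/N$ at $\tilde r$. Thus $\mathbb P(Y=0)\ge1/4$, and $\mathbb P(Y=l)\in[1/(eN),1/N]$ for $l\in[N]$.

The randomized symbol equals $y$ with probability
$$
\frac{1+(e^\epsilon-1)\mathbb P(Y=y)}{e^\epsilon+N+1}.
$$
By (11), this affine function of $\mathbb P(Y=y)$ has intercept at most $1/N$ and slope in $[1/3,1]$. With $u_y=\partial_v\log\mathbb P(Y=y)$, the Fisher information in direction $v$ is therefore at least
$$
c\Big(u_0^2+\frac1N\sum_{l=1}^Nu_l^2\Big)\ge\frac c{2N}\sum_{l=1}^N(u_l-u_0)^2.
$$
Since $\mathbb P(Y=l)/\mathbb P(Y=0)=q_l/(1-q_l)$, we have $u_l-u_0=\partial_v\log\lambda_l/(1-1/N)$. Averaging over the random choices gives
$$
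v^\top J_Q(\tilde r)v\ge\frac cN\sum_l\mathbb E\big(\partial_v\log\lambda_l(\tilde r)\big)^2.\tag{12}
$$

**Step 2: The slopes have order $\log g$.** The ranges of $\tilde r$ on the windows sum to at most $b$. So its range on each of $V_1,V_2$ is at most $b/(\lfloor K/(Ng)\rfloor-1)\le2bNg/K$.

Let $r^\circ$ be obtained from $\tilde r$ by replacing its entries on $V$ by their minimum $r_0$. By (3), symmetry and shift invariance,
$$
\partial_v\log\lambda_l(r^\circ)=-S_l\,(v_{j_l}-\bar v_{G_l}),\qquad S_l=\sum_{k=1}^g\frac1{1+ke^{r_0-\tilde r_{j_l}}}\ge\frac{\log g}{2e^b},
$$
where $\bar v_{G_l}$ is the mean of $v$ on $G_l$. By (9) and $\operatorname{osc}(v)\le2\|\Pi v\|$,
$$
|\partial_v\log\lambda_l(\tilde r)-\partial_v\log\lambda_l(r^\circ)|\le\frac{8bNg^3}K\|\Pi v\|.\tag{13}
$$

**Step 3: Every direction is covered.** For $k=1,2$, let $B_k=\min_t\sum_{j\notin V_k}(v_j-t)^2$, with minimizer $t_k$. At least $K/2$ responses lie outside both windows, so $\frac K2(t_1-t_2)^2\le2(B_1+B_2)$. Since $|V_1|\le K/4$,
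$$
\|\Pi v\|^2\le\sum_j(v_j-t_1)^2\le B_1+2B_2+2|V_1|(t_1-t_2)^2\le4(B_1+B_2).
$$
Given $V$, the response $j_l$ is uniform outside $V$. Hence
$$
\mathbb E(v_{j_l}-\bar v_{G_l})^2\ge\frac{B_1+B_2}{2K}\ge\frac{\|\Pi v\|^2}{8K}.
$$
So $\partial_v\log\lambda_l(r^\circ)$ has $L^2$ norm at least $\frac{\log g}{2e^b}\|\Pi v\|/\sqrt{8K}$. By (11), the error in (13) is at most half of this. Now (12) gives $J_Q(\tilde r)\succeq c(\log g)^2\,\Pi/K$.

**Step 4: Choosing $g$.** There is a constant $C_2$ such that (11) holds whenever $g\ge2$ and $g^{C_2}\le\min\{e^\epsilon,K\}$. If such a $g$ exists, take the largest one. Then $\log g\ge c\min\{\epsilon,\log K\}$.

If no such $g$ exists, then $\min\{\epsilon,\log K\}\le C\min\{\epsilon,1\}$. In that case use randomized response on a uniformly random pair, which has $J_Q\succeq c\tanh^2(\epsilon/2)\,\Pi/K$. For all $\epsilon>0$ and $K\ge2$, we thus have a randomizer with
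$$
J_Q(\tilde r)\succeq c\min\{\epsilon,\log K\}^2\,\Pi/K.\tag{14}
$$

**Step 5: Large budgets.** Let $\ell=1+\log(K/\bar\epsilon)$. If $\bar\epsilon\le2\ell$, then $\bar\epsilon\le5\log K$, and (14) already proves the proposition.

Otherwise, let $m=\lfloor\bar\epsilon/(2\ell)\rfloor$ and $k=\lfloor K/m\rfloor$. Then $k\ge\max\{2,K/\bar\epsilon\}$, so $\log k\ge\ell/3$. Also $\epsilon/m\ge2\ell$. Draw $m$ disjoint blocks of size $k$ uniformly at random, and run the randomizer of (14) on each with budget $\epsilon/m$. Send the blocks and the outputs. This is $\epsilon$-private by composition.

Given the blocks, the outputs are independent, so their Fisher informations add. The expected centred sum of squares of $v$ on one block is $\frac{k-1}{K-1}\|\Pi v\|^2$. Therefore
$$
J_Q(\tilde r)\succeq c\,m\ell^2\,\Pi/K\succeq c\,\bar\epsilon\ell\,\Pi/K.\qquad∎
$$

### B.3 Proof of Theorem 4.3

By Theorem 4.1 we may assume $\epsilon>1$. Then $1\le W_2\le K$.

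**Step 1: The split and the pilot.** Assign the labelers by fair coins. The matrices $\Sigma_{\mathcal D}^{-1/2}\Sigma_i\Sigma_{\mathcal D}^{-1/2}$ have norm at most $\Lambda$ and sum to $nI$. The matrix Chernoff bound [Tro15, Theorem 5.1.1] says that a sum of independent positive semidefinite matrices of norm at most $\Lambda$, with mean $\mu I$, has an eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8\Lambda)}$. Since $n\ge32\Lambda d$, the split fails with probability at most $2de^{-2d}<1$. Fix a good split.

Let $\Delta_i=\Phi_i(\theta^*-\tilde\theta)$ and $\eta=\max_i\operatorname{osc}(\Delta_i)$. Then $\eta\le\sqrt\Lambda\|\tilde\theta-\theta^*\|_{\Sigma_{\mathcal D}}$. Inequality (10) holds for the pilot with the sum restricted to $\mathcal I_1$. Its summands are independent and centred, with norms at most $C\sqrt\Lambda$. Expanding the fourth moment gives
$$
\mathbb E\eta^4\le C\Lambda^4/n^2.\tag{15}
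$$

**Step 2: The update.** Condition on the first round, and suppose $K\eta\le1$. Let $r_i=\Phi_i\theta^*$. By (8), for every $\tau$, the ratio $P_{r_i}(\tau)/P_{\tilde r_i}(\tau)$ is at most $e$ and equals
$$
1+\langle\nabla\log P_{\tilde r_i}(\tau),\Delta_i\rangle+O(K^2\eta^2).
$$
Take the conditional expectation given $Z_i$ under $\tilde r_i$. It follows that the likelihood ratio of the message is at most $e$ and equals $1+\langle s_i,\Delta_i\rangle+O(K^2\eta^2)$. Under the true rewards, therefore,
$$
\operatorname{Cov}(s_i)\preceq eJ_i,\qquad\mathbb Es_i=J_i\Delta_i+\xi_i,\qquad|\langle\xi_i,v\rangle|\le CK^2\eta^2\sqrt{v^\top J_iv}\ \text{ for all }v.
$$

Before projection, the estimation error is $H^{-1}\sum_{i\in\mathcal I_2}\Phi_i^\top(s_i-\mathbb Es_i+\xi_i)$. Its centred part has expected squared $H$-norm at most $ed$. By Cauchy–Schwarz, its mean has squared $H$-norm at most $CnK^4\eta^4$. Proposition 4.2 and the choice of split give $H\succeq cnW_2\Sigma_{\mathcal D}$. Projection onto $\Theta$ does not increase the loss.

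**Step 3: The final bound.** By Markov's inequality, $\mathbb P(K\eta>1)\le K^4\mathbb E\eta^4$. Together with (15), this gives
$$
\mathrm{Risk}\le\frac{C(d+nK^4\mathbb E\eta^4)}{nW_2}+4b^2K^4\mathbb E\eta^4\le\frac{Cd}{nW_2}+\frac{CK^4\Lambda^4}{n^2}.
$$
The last term is at most $C/(nK)\le Cd/(nW_2)$. ∎

## C Additional Details on Section 5

### C.1 Proof of Lemma 5.2

We integrate along the curve on which the moment generating function is real. Tang [Tan24] used such a contour to bound sections of the simplex.

Discard the zero entries of $v$. Let $X=\sum_jv_jE_j$ and $M(z)=\prod_j(1-v_jz)^{-1}$. For every complex $z$,
$$
|M(z)|^{-2}=\prod_j\big(1-2v_j\operatorname{Re}z+v_j^2|z|^2\big)\le e^{|z|^2}.\tag{16}
$$
The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ and an integration by parts give
$$
\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}M(it)}{t^2}\,dt=\frac2\pi\operatorname{Im}\int_0^{i\infty}\frac{M'(z)}z\,dz.\tag{17}
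$$

Let $\Psi(z)=-\sum_j\log(1-v_jz)$, with principal branches. For $z=x+iy$ with $y>0$,
$$
\operatorname{Im}\Psi'(z)=\sum_j\frac{v_j^2y}{|1-v_jz|^2}>0.
$$
Thus $\operatorname{Im}\Psi(x+iy)$ increases strictly in $x$, from $-\pi\,\#\{j:v_j<0\}$ to $\pi\,\#\{j:v_j>0\}$. It has a unique zero $x(y)$, which is smooth in $y$. Since $\Psi'(0)=0$ and $\Psi''(0)=1$, we have $x(y)\to0$ as $y\to0$.

On the curve $z=x(y)+iy$, the function $\Psi$ is real and has nonzero derivative. It tends to $0$ as $y\to0$ and to $-\infty$ as $y\to\infty$. We can therefore parametrize the curve by $u\in(0,\infty)$ so that $M(z(u))=e^{-u^2/2}$. By (16), $|z(u)|\ge u$.

The function $M'(z)/z$ is holomorphic in the upper half-plane and near 0, and it is $O(|z|^{-2})$ at infinity. By Cauchy's theorem we may move the integral in (17) to the curve. Hence
$$
\mathbb E|X|\le\frac2\pi\int_0^\infty\frac{ue^{-u^2/2}}{|z(u)|}\,du\le\frac2\pi\int_0^\infty e^{-u^2/2}\,du=\sqrt{2/\pi}.\qquad∎
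$$

### C.2 Proof of Theorem 5.1

**Upper bound.** Fix an output $z$ with $s(z)\ne0$, and let $v=s(z)/\|s(z)\|$. Then $v\perp\mathbf 1$. Rescale $f=Q(z\mid\tau)$ so that it takes values in $[1,e^\epsilon]$. The variable $X=\langle v,\mathbf 1-E\rangle$ is centred, so (1) and Lemma 5.2 give
$$
\|s(z)\|=\frac{\mathbb E\big[(f-\frac{e^\epsilon+1}2)X\big]}{\mathbb Ef}\le\frac{e^\epsilon-1}2\sqrt{\frac2\pi}.
$$
Squaring and averaging over $z$ proves the bound.

**Attainment.** Let $r=0$. Assume that $K$ is even, ignoring one response if necessary. Let $v$ equal $K^{-1/2}$ on one half of the list and $-K^{-1/2}$ on the other. Define $X=\langle v,\mathbf 1-E\rangle$ and $L=\mathbb E[X\mid\tau]$. This $L$ is the log-rank statistic of the two halves.

The variances of the $K$ exponential order statistics sum to $h_K=\sum_{k\le K}1/k$. By symmetry, the Fisher information of the unrandomized ranking is therefore $\frac{K-h_K}{K-1}\Pi$. Hence
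$$
\mathbb E(X-L)^2=1-\frac{K-h_K}{K-1}\to0.
$$
The central limit theorem for $X$, whose second moment is 1, now gives $\mathbb E|L|\to\sqrt{2/\pi}$.

Apply randomized response to the sign of $L$, breaking ties by a fair coin. Exchanging the two halves shows that the output $Z\in\{\pm1\}$ is uniform at $r=0$. Moreover, $\partial_v\mathbb EZ=\tanh(\epsilon/2)\,\mathbb E|L|$. Therefore
$$
\operatorname{tr}J_Q(0)\ge v^\top J_Q(0)v=\tanh^2(\epsilon/2)\,(\mathbb E|L|)^2=(2/\pi-o(1))\tanh^2(\epsilon/2).\qquad∎
$$
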